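# On the Cost of Avoiding Ambiguity in the Inference of Stochastic Regular Grammars

Claude

*Autonomous unpublished manuscript*

In the inference problem of Van der Mude and Walker, the cost of a stochastic regular grammar is the sum of its denominators, one for each nonterminal, plus the negative log-likelihood of the data. The greatest factor by which a restriction on ambiguity can raise the least cost is determined, with its leading constant, for data of total length at most $T\to\infty$. The factor is of order $(T\log\log T)^{1/2}/(\log T)^{3/2}$ for deterministic grammars and $T^{1/2}/(\log T)^{3/2}$ for unambiguous grammars. It is of order $T^{1/3}/\log T$, with one and the same constant, for every class from the 2-ambiguous to the polynomially ambiguous grammars. The upper bounds hold over all alphabets, and one letter suffices to attain them. If probabilities are charged in binary instead, the factor is shown to be $O(\log^3T)$. A conjecture of Van der Mude and Walker is confirmed for context-free grammars without empty productions.

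## 1. INTRODUCTION

A procedure for inferring a stochastic grammar must settle in advance which grammars it will consider. Many procedures consider only deterministic ones; see, e.g., Carrasco and Oncina (1994). Each string then has at most one derivation, and probabilities can be estimated by counting. It is natural to ask how much worse the resulting description of the data can be.

Van der Mude and Walker (1978), building on Horning (1969), defined a best grammar by a balance between complexity and fit, and they admitted ambiguous grammars. Their Theorem 4 gives a data set all of whose best grammars are ambiguous. The ambiguous grammar they exhibit saves less than a tenth of a bit out of nineteen. This leaves open how large the saving can be, and how much ambiguity is needed to obtain it. They also conjectured that this theorem and their Theorem 3 extend to context-free grammars.

In automata theory, the effect of ambiguity on size has been studied for machines which accept a given language exactly. Leung (1998) separated exponential from polynomial ambiguity, and Hromkovič and Schnitger (2009) separated the polynomial degrees. Such bounds do not carry over to inference, where a grammar may generate additional strings and pay for them in likelihood. For prediction, Sharan *et al.* (2018) showed that a hidden Markov model with $N$ states can be predicted to within $\varepsilon$ bits per symbol, on average, from the last $(\log N)/\varepsilon$ symbols. A table of these contexts may be far too large for our purpose. We know of no earlier quantitative form of the theorem of Van der Mude and Walker.

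In this paper we find how far that theorem can be strengthened. For their measure of cost and data of total length at most $T$, the worst ratio of restricted to unrestricted least cost is asymptotic to the following quantities. Logarithms are to base 2.

| Grammars allowed | Worst ratio |
|---|---|
| Deterministic | $2.402\ldots\,(T\log\log T)^{1/2}/(\log T)^{3/2}$ |
| Unambiguous | $1.045\ldots\,T^{1/2}/(\log T)^{3/2}$ |
| At most $k$ derivations per string, any $k\ge2$ | $1.171\ldots\,T^{1/3}/\log T$ |
| Polynomially ambiguous | $1.171\ldots\,T^{1/3}/\log T$ |

Thus a second derivation lowers the exponent from $1/2$ to $1/3$, while polynomially many derivations do not even improve the constant further.

The examples make very small probabilities out of coarse ones, an idea familiar from random number generation (Knuth and Yao, 1976; Zhou *et al.*, 2012). Most of our work goes into showing that no data set does better. The main tool replaces any grammar with $N$ nonterminals by a deterministic predictor with at most $2N$ states. On every string $\alpha$ of the grammar, the predictor makes $O(\log^2 2N)\,(1-\log P(\alpha))$ errors. This result does not depend on the measure of complexity.

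Section 2 fixes the notation. Section 3 contains the lower bounds and the context-free results. Section 4 gives the constructions which match the lower bounds, and treats binary charges. Section 5 describes what remains open.

## 2. NOTATION AND DEFINITIONS

The first two definitions are those of Van der Mude and Walker, in logarithmic form.

DEFINITION. A *stochastic regular grammar* (SRG) $G$ has nonterminals $A_1,\dots,A_N$, start symbol $A_1$, and productions of the forms $A\to aB$ and $A\to a$. Each nonterminal $A$ has at least one production. Its productions carry positive integer *weights* with greatest common divisor 1, whose sum is the *index* $d(A)$. A production of weight $c$ has probability $c/d(A)$. The *complexity* of $G$ is $C(G)=\sum_A d(A)$. The probability of a derivation is the product of the probabilities of its steps, and $P(\alpha\mid G)$ is the sum over the derivations of $\alpha$.

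DEFINITION. A *data set* $D=\{\langle\alpha_i,n_i\rangle\}$ is a finite nonempty set of nonempty strings $\alpha_i$ with positive integer multiplicities $n_i$. The *cost* of $G$ on $D$ is

$$C(G)-\sum_i n_i\log P(\alpha_i\mid G).$$

A *best grammar* is one of least cost. We denote the least cost by $S(D)$, and the *total length* $\sum_i n_i|\alpha_i|$ by $\|D\|$.

*Notation.* We regard the last symbol of a string as a special *final letter*, distinct from the same symbol in other positions. A production $A\to a$ writes a final letter and leads to an end state $A_0$. With this convention no string is a proper prefix of another. A *word* is any sequence of letters.

DEFINITION. A grammar is *deterministic* if no two productions of a nonterminal write the same letter. (So $A\to a$ and $A\to aB$ may both occur.) It is *$k$-ambiguous* if each string has at most $k$ derivations, and *unambiguous* if it is 1-ambiguous. It is *polynomially ambiguous* if the number of derivations is bounded by some polynomial in the length of the string.

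The least costs within these classes satisfy

$$S(D)\le S_{\rm pol}(D)\le\cdots\le S_2(D)\le S_1(D)\le S_{\rm det}(D).$$

For each of these subscripts $X$, we wish to determine

$$R_X(T)=\max\{S_X(D)/S(D):\|D\|\le T\},$$

where the alphabet of $D$ is arbitrary.

*Notation.* Let $P_A(w)$ be the probability that a random derivation from $A$ begins by writing the word $w$. We say that $w$ is *likely from* $A$ if $P_A(w)>1/2$. Of two words likely from $A$, one is a prefix of the other.

If $v$ is nonempty and $P_A(uv)>0$, then $P_A(uv)/P_A(u)$ is a weighted average of the numbers $P_B(v)$. Hence there is a nonterminal $B$ with

$$P_B(v)\ \ge\ P_A(uv)/P_A(u)\ \ge\ P_A(uv).\tag{1}$$

*Notation.* We write $\lambda=\log T$ and $\kappa=\log e$. Asymptotic notation refers to $T\to\infty$ and is uniform in $D$. Put

$$\mu=\frac3{\log3},\qquad \nu=\frac{8+\log7}{(\log7)^{3/2}},\qquad K_0=2\sqrt\kappa,\qquad K_1=\frac{2\sqrt\kappa}{\nu},\qquad K_2=\frac{3\kappa^{1/3}}{1+\mu}.$$

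The last three are the constants in the table.

*Remark.* For every positive integer $d$,

$$d\ge\mu\log d\qquad\text{and}\qquad d+1+\log d\ge\nu(\log d)^{3/2}.\tag{2}$$

The case $d=1$ is trivial. The quotient $d/\log d$ equals $2>\mu$ at $d=2$ and increases for $d\ge3$. The quotient $(d+1+\log d)/(\log d)^{3/2}$ is a convex function of $\log d>0$, and its values at $d=6,7,8$ are about $2.306$, $2.298$, $2.309$.

## 3. RESULTS ABOUT AMBIGUOUS BEST GRAMMARS

Our first example has one very frequent string and a few rare ones.

EXAMPLE 1. Let $d\ge2$, $s\ge1$, $m\ge1$ and $1\le n\le d^s$. Put $\ell=s+m+1$ and

$$D=\{\langle a^\ell,n\rangle,\ \langle a^{s+1},1\rangle,\dots,\langle a^{s+m},1\rangle\}.$$

Consider the following grammar, in which $B_1$ is the start symbol and $Y_0$ denotes the empty string:

$$\begin{aligned}
&1/d:\ B_h\to aB_{h+1},\qquad (d-1)/d:\ B_h\to aY_{\ell-h} &&(1\le h\le s),\\
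&1/m:\ B_{s+1}\to aY_j &&(0\le j<m),\\
&1/1:\ Y_j\to aY_{j-1} &&(1\le j<\ell).
\end{aligned}$$

Its complexity is $s(d+1)+2m$. It gives probability $1-d^{-s}$ to $a^\ell$ and probability $d^{-s}/m$ to each rare string. Since $(1-d^{-s})^n\ge1/4$,

$$S(D)\le s(d+1)+2m+m\log(md^s)+2.\tag{3}$$

Without ambiguity these data are much more expensive.

LEMMA 1. *In Example 1, $S_1(D)\ge2\sqrt{\kappa n}$ and $S_{\rm det}(D)\ge\min(2n,\ 2m\sqrt{\kappa n})$.*

*Proof.* Take an unambiguous grammar of finite cost. The only derivation of $a^\ell$ has probability less than 1, so it passes through a nonterminal with at least two productions. If this nonterminal has index $q$, the step taken there has probability at most $1-1/q$. The index and the $n$ uses of that step cost at least

$$q-n\log(1-1/q)\ \ge\ q+\kappa n/q\ \ge\ 2\sqrt{\kappa n}.$$

Now let the grammar be deterministic, and let $Q_1,\dots,Q_\ell$ be the nonterminals which write the successive letters of $a^\ell$. Each of $Q_{s+1},\dots,Q_{s+m}$ must also have a final production. If the $Q_i$ are distinct, the preceding charge is therefore incurred $m$ times. If $Q_i=Q_j$ with $i<j$, determinism gives $Q_{\ell-j+i}=Q_\ell$. The derivation of $a^\ell$ then uses two different productions of $Q_\ell$. Its probability is at most $1/4$, and the cost is at least $2n$. ∎

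Two choices of the parameters give the first two lower bounds.

THEOREM 1. *Even for data over one letter,*

$$R_{\rm det}(T)\ge(K_0-o(1))\frac{\sqrt{T\log\lambda}}{\lambda^{3/2}},\qquad R_1(T)\ge(K_1-o(1))\frac{\sqrt T}{\lambda^{3/2}}.$$

*Proof.* In Example 1 take $s=\lceil\lambda/\log d\rceil$ and $n=\lfloor T/\ell\rfloor-m$. Then $n\le d^s$ and $\|D\|\le T$.

First let $d=m=\lceil\lambda/(\log\lambda)^2\rceil$. Then $\ell\sim s\sim\lambda/\log\lambda$, so $n\sim T(\log\lambda)/\lambda$. By (3), $S(D)\le(1+o(1))m\lambda$. The second bound of Lemma 1 gives the claim for $R_{\rm det}$.

Next let $d=7$ and $m=1$. Then $n\sim T(\log7)/\lambda$ and $S(D)\le(1+8/\log7)\lambda+O(1)$. The first bound of Lemma 1 gives the claim for $R_1$. ∎

For the remaining classes, a single string observed once is enough.

EXAMPLE 2. Let $D=\{\langle a^T,1\rangle\}$ with $T$ large, and choose $s$ with $2T\le3^s<6T$. Take start symbol $B_1$ and productions

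$$1/3:\ B_h\to aB_{h+1},\qquad 2/3:\ B_h\to aB_1\qquad(1\le h\le s),$$

where $B_{s+1}$ denotes the empty string. Call a step of the first kind a success. A derivation stops as soon as it has had $s$ successes in a row. It has length $T$ if the first $T-s-1$ steps contain no such row and are followed by one failure and $s$ successes. This has probability at least $(1-T3^{-s})\cdot\frac23\cdot3^{-s}\ge1/(18T)$. Hence

$$S(D)\le(1+\mu)\lambda+O(1).\tag{4}$$

The next proof begins with the usual cycle criterion for exponential ambiguity (Weber and Seidl, 1991).

LEMMA 2. *In Example 2, $S_{\rm pol}(D)\ge(3-o(1))(\kappa T)^{1/3}$.*

*Proof.* Let $G$ be a polynomially ambiguous grammar of complexity $C$ which generates $a^T$. Consider only the productions which occur in derivations of strings in $a^+$. If a nonterminal lay on two different simple cycles, it would have two different closed walks of equal length. There would then be strings of length $O(j)$ with $2^j$ derivations, for all $j$. So the simple cycles are disjoint, and a derivation which leaves one never returns to it.

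A cycle $\Gamma$ of length $p_\Gamma$ has an exit at some nonterminal, say of index $d_\Gamma$. Put $J=(C+1)^2/4$. Since $p_\Gamma-1+d_\Gamma\le C$, we have $p_\Gamma d_\Gamma\le J$. Also $\sum_\Gamma p_\Gamma d_\Gamma\le C^2\le4J$.

Run a random derivation until it ends or uses a production which we have excluded. Let $X_\Gamma$ be its number of complete laps of $\Gamma$. Its length is at most $C+\sum_\Gamma p_\Gamma X_\Gamma$. A lap is completed with probability at most $1-1/d_\Gamma\le e^{-1/d_\Gamma}$. So, given the history before $\Gamma$, the variable $X_\Gamma$ is stochastically dominated by an exponential variable of mean $d_\Gamma$.

Fix $0<\delta<1$ and put $\theta=(1-\delta)/J$. The conditional expectation of $\exp(\theta p_\Gamma X_\Gamma)$ is at most

$$(1-\theta p_\Gamma d_\Gamma)^{-1}\le\exp(\theta p_\Gamma d_\Gamma/\delta).$$

Multiply these bounds, taking the cycles in topological order. As $\theta C\le1$, Markov's inequality gives

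$$P(a^T\mid G)\le\exp(1+4/\delta-\theta T).$$

The cost of $G$ is therefore at least

$$(C+1)+\frac{4\kappa(1-\delta)T}{(C+1)^2}-O(1/\delta)\ \ge\ 3\bigl(\kappa(1-\delta)T\bigr)^{1/3}-O(1/\delta),$$

by the inequality of arithmetic and geometric means. Since $\delta$ is arbitrary, the lemma follows. ∎

THEOREM 2. *Even for data consisting of one string over one letter, $R_{\rm pol}(T)\ge(K_2-o(1))T^{1/3}/\lambda$.*

*Proof.* Divide the bound of Lemma 2 by (4). ∎

Example 1 also applies to the context-free conjecture. Allow any nonempty string of terminals and nonterminals on the right of a production. Count leftmost derivations, and define indices and cost as before. Best grammars exist, because a right side longer than every data string is never used. The two parts below are the analogues of Theorems 3 and 4 of Van der Mude and Walker.

THEOREM 3. *For stochastic context-free grammars without empty productions:*

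(a) *There is a data set for which no best grammar maximizes the likelihood.*

(b) *There is a data set for which every best grammar is ambiguous.*

*Proof.* (a) We use their data set $\{\langle a,2\rangle,\langle aa,1\rangle\}$. The grammar with $A\to a$ and $A\to aa$, each of probability $1/2$, costs 5. A grammar of greatest likelihood gives $a$ and $aa$ the probabilities $2/3$ and $1/3$. It pays $\log(27/4)>2$ for the data, so it can be best only if its complexity is at most 2. As it generates two strings, it then has one nonterminal, with two productions of probability $1/2$. One is $A\to a$, and the other has a longer right side. So $a$ has probability $1/2$, a contradiction.

(b) Take $\{\langle a^5,343\rangle,\langle a^4,1\rangle\}$, which is Example 1 with $d=7$, $s=3$, $m=1$. By (3) the least cost is below 37. The first paragraph of the proof of Lemma 1 applies unchanged to context-free grammars. Every unambiguous grammar thus costs at least $2\sqrt{343\kappa}>44$. ∎

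## 4. A CONSTRUCTION FOR GRAMMARS OF LOW AMBIGUITY

We now turn an arbitrary best grammar into a restricted one. We choose the productions first and the probabilities afterwards.

DEFINITION. A *scheme* is an unambiguous regular grammar without probabilities, in which at most one production of each nonterminal is marked as *main*. A step which uses any other production is an *exception*. A *main cycle* is a simple cycle of main productions. Different main cycles are disjoint. If $Q$ lies on a main cycle, $y_Q$ denotes the infinite periodic word written by following main productions from $Q$.

The next proof uses three known devices: heavy paths (Sleator and Tarjan, 1983), the end sets of the subword automaton (Blumer *et al.*, 1985), and prediction by halving (see Littlestone, 1988).

THEOREM 4. *Let $G$ be an SRG with $N$ nonterminals; real probabilities may be allowed. There is a deterministic scheme with at most $2N$ nonterminals such that:*

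(a) *Each string $\alpha$ generated by $G$ is derived with at most $(3+\log N)^2\,(1-\log P(\alpha\mid G))$ exceptions.*

(b) *Distinct nonterminals $Q$ on main cycles have distinct words $y_Q$, and the start symbol is on no main cycle.*

*Proof.* The words likely from $A$ are the finite prefixes of one finite or infinite word $w_A$. Form a graph $F$ whose nodes are the $A$ with $w_A$ nonempty, and label $A$ by the first letter of $w_A$. Suppose $w_A=aw'$ with $w'$ nonempty. By (1), each finite prefix of $w'$ is likely from some nonterminal. There are finitely many nonterminals, so a single $B$ serves for all these prefixes. Draw one arc, from $A$ to such a $B$. By induction on length, every nonempty likely word is spelled by the node labels along a walk in $F$.

Each node has at most one outgoing arc. Delete the arcs which enter a cycle from outside it. The nodes off the cycles now form trees directed toward their roots. At each tree node with children, keep only one incoming arc, from a child with a largest subtree. The resulting graph $F'$ is a disjoint union of paths and cycles. Crossing a deleted tree arc at least doubles the size of the current subtree, and a walk enters a cycle at most once. So each likely word is a concatenation of at most $2+\log N$ words spelled in $F'$.

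For a nonempty word $w$, let $E(w)$ be the set of last nodes of the walks in $F'$ which spell $w$. Backward walks in $F'$ are unique. So if $E(w)$ and $E(w')$ meet, one word is a suffix of the other, and one set contains the other. A family of nonempty subsets of an $N$-element set, any two of which are nested or disjoint, has at most $2N-1$ members. Moreover, $E(wa)$ consists of the successors of nodes of $E(w)$ which have label $a$. It therefore depends only on $E(w)$ and $a$, and

$$\sum_a|E(wa)|\le|E(w)|.$$

The nonterminals of the scheme are the nonempty sets $E(w)$ and a start symbol $I$. For each nonfinal letter $a$, take the productions $I\to aE(a)$ and $E(w)\to aE(wa)$. If the set on the right is empty, replace it by $I$, and call the production a *restart*. Give every nonterminal all final productions. Mark $E(w)\to aE(wa)$ as main when $|E(wa)|>|E(w)|/2$. No other production is main.

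To prove (a), cut $\alpha$ into pieces from left to right. End a piece as soon as its probability in $G$, conditional on the preceding letters, is at most $1/2$. Including a possible remainder, there are at most $1-\log P(\alpha\mid G)$ pieces. By (1), each is a likely word followed by at most one letter. Thus $\alpha$ consists of at most

$$(3+\log N)(1-\log P(\alpha\mid G))$$

blocks, each of which is a single letter or a word spelled in $F'$.

Divide the derivation of $\alpha$ in the scheme into phases, each ending with a restart or with the final letter. A phase which ends with a restart writes a word not spelled in $F'$. Consequently every phase contains the last letter of some block, and there are no more phases than blocks. Apart from the first and last steps of a phase, the current set never grows, and each exception at least halves it. A phase thus has at most $2+\log N$ exceptions. This proves (a).

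For (b), let $Q=E(w)$ lie on a main cycle which writes $u$ in one lap from $Q$. Then $Q=E(wu^j)$ for all $j$. For large $j$, the word $w$ is a suffix of $u^j$, because their end sets meet. Hence

$$E(u^j)\subseteq E(w)=E(wu^j)\subseteq E(u^j).$$

So $Q=E(u^j)$ for all large $j$. If $y_Q=y_{Q'}$, the lap words of $Q$ and $Q'$ have arbitrarily long common powers, and so $Q=Q'$. Finally, $I$ has no main production. ∎

We assign probabilities by the following rule. A step of probability $p$ is said to cost $-\log p$.

LEMMA 3. *Suppose that the derivations of a data set of total length at most $T$ use the main production of $A$ exactly $v$ times, and use $f$ other productions of $A$ a total of $r$ times. After unused productions are deleted, weights can be chosen so that $d(A)$ plus the cost of these steps is at most*

$$1+2\sqrt{\kappa vf}+r\log8T.$$

*Proof.* If $f=0$, the index is 1 and the steps are free. Otherwise give the main production weight $c=\lceil\sqrt{\kappa vf}\,\rceil$, omitting it if $v=0$, and give the others weight 1. The index is at most $1+\sqrt{\kappa vf}+r$, which is at most $4T$. The main steps, if any, cost $v\log(1+f/c)\le\sqrt{\kappa vf}$. Each exception costs at most $\log4T$. ∎

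Whenever we apply the lemma, we also delete unused nonterminals.

*Notation.* Fix $D$ with $\|D\|\le T$, and a best grammar $G$ for $D$ with $N$ nonterminals. Write $S=S(D)$, so that $N\le C(G)\le S$. A grammar with a separate path for each string shows that $S\le T+T\log T$. Put

$$Z=S(3+\log S)^2=O(S\lambda^2).$$

At most one data string has probability greater than $1/2$ in $G$. If there is one, we call it *dominant*, and denote it by $x=x_1\cdots x_\ell$ and its multiplicity by $n$. By (1), each nonempty suffix of $x$ is likely from some nonterminal. Each suffix ends with a final letter, so these nonterminals are distinct, and $\ell\le N$.

Let $D'$ consist of the strings which are not dominant, and let $m$ be their number, counted with multiplicity. Each costs at least one bit, so $m\le S$. If $m=0$, a single path gives $S_{\rm det}(D)\le\ell\le S$, and all our ratios equal 1. We assume $m\ge1$.

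The scheme of Theorem 4 has at most $2S$ nonterminals and makes at most $2Z$ exceptions on $D'$. For each main cycle $\Gamma$, let $T_\Gamma$ be the number of main steps taken on $\Gamma$ in deriving $D'$. Put

$$W=3\sum_\Gamma(\kappa T_\Gamma)^{1/3}.$$

We shall often use the fact that a minimum is at most a geometric mean:

$$\min\bigl(z^{3/2},\sqrt{zT}\bigr)\le zT^{1/4}.\tag{5}$$

We first construct grammars for $D'$. The second construction uses a cycle with a single exit, as in an example of Kozma and Zeitouni reported by Norris *et al.* (2014).

LEMMA 4. $S_{\rm det}(D')=O(ZT^{1/3})$ *and* $S_1(D')\le W+O(ZT^{1/4})$.

*Proof.* Apply Lemma 3 to every nonterminal of the scheme. By the Cauchy–Schwarz inequality,

$$S_1(D')\le S_{\rm det}(D')=O(\sqrt{ZT}+Z\lambda).$$

By (5), it now suffices to prove each assertion with an additional term $O(Z^{3/2})$.

Both schemes below make $O(Z)$ exceptions. They therefore have $O(Z)$ *runs*, that is, maximal sequences of consecutive main steps. A main production on no main cycle is used at most once per run. So the square-root terms of Lemma 3, summed over nonterminals off the main cycles, total $O(Z^{3/2})$. The terms $r\log8T$ total $O(Z\lambda)$.

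For the first assertion, let $q=\lceil T^{1/3}\rceil$. Replace each main cycle by $q$ copies joined into one long cycle. Every copy keeps its nonmain productions, and all entries to the cycle are directed to the first copy. The scheme is still deterministic. It has $O(Zq)$ nonterminals, and each main production is used at most $T/q+O(Z)$ times. The cost is

$$O\bigl(Zq+Z\sqrt{T/q+Z}+Z\lambda\bigr)=O(ZT^{1/3}+Z^{3/2}).$$

For the second assertion, return to the original scheme. Let $\Gamma$ have main productions $Q_i\to a_iQ_{i+1}$, with subscripts modulo $p$. Let $q$ be the least positive multiple of $p$ which is at least $(\kappa T_\Gamma)^{1/3}$. Replace $\Gamma$ by:

- a *ring* of main productions $U_i\to a_iU_{i+1}$, with the subscripts of $U$ taken modulo $q$;
- a *tail* $V_0,\dots,V_{p-1}$, with main productions $V_i\to a_iV_{i+1}$ for $i<p-1$;
- a nonmain *link* $U_{q-1}\to a_{p-1}V_0$.

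Give the nonmain productions of $Q_i$ to $V_i$ alone. Replace each production which leads to $Q_i$, other than the main production of $\Gamma$, by nonmain copies leading to $V_i$ and to each $U_j$ with $j\equiv i\pmod p$. Do this for every $\Gamma$.

A *stay* on $\Gamma$ is a maximal part of an old derivation, possibly with no steps, which remains on $\Gamma$ and uses only main productions. It is followed by an exception at some $Q_i$. In the new scheme it must therefore end at $V_i$. Each new nonterminal has exactly one predecessor by ring, tail and link productions. Tracing backward from $V_i$ thus reproduces the stay in exactly one way, and determines which copy of the entering production is used. Old and new derivations correspond one to one, so the new scheme is unambiguous.

There are $O(Z)$ stays, and each gains at most two exceptions. The rings are the only main cycles. On a ring, the link is the only nonmain production. Each use of the main production of $U_{q-1}$ is followed by at least $q$ further steps of the same stay, so it is used at most $T_\Gamma/q$ times. The number of new nonterminals plus the square-root term of the ring is therefore at most

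$$q+p+2\sqrt{\kappa T_\Gamma/q}\ \le\ 3(\kappa T_\Gamma)^{1/3}+2p.$$

The lengths $p$ sum to at most $2S$, which completes the proof. ∎

Next we show that $G$ itself must pay for each heavily used cycle. We need two published facts. Every production of a best grammar occurs in a derivation of a data string (Van der Mude and Walker, 1978, Theorem 2). In a Markov chain with $M$ states, the probability of first reaching a given state at a given time $t>M$ is at most $M/t$ (Norris *et al.*, 2014, Proposition 1.1).

LEMMA 5. $W\le(K_2+o(1))\,S\,T^{1/3}/\lambda$.

*Proof.* There are at most $2S$ main cycles, and $\sum T_\Gamma\le T$. By concavity, $W=O(S^{2/3}T^{1/3})$. This suffices if $S\ge\lambda^4$, so assume $S<\lambda^4$.

Call $\Gamma$ *busy* if $T_\Gamma\ge T/\lambda^4$. The other cycles contribute $O(ST^{1/3}/\lambda^{4/3})$ to $W$. If there are $j$ busy cycles, they contribute at most $3j^{2/3}(\kappa T)^{1/3}$. We shall prove that, for $j\ge1$,

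$$S\ge(1-o(1))(1+\mu j)\lambda.\tag{6}$$

This gives the lemma, since $1+\mu j\ge(1+\mu)j^{2/3}$. The latter inequality is checked directly for $j=1,2$, and $(1+\mu j)j^{-2/3}$ increases for $j\ge2$.

There are $O(Z)=o(\lambda^5)$ stays. So for large $T$, each busy cycle has a stay of at least $T/\lambda^9$ steps. In particular, some data string is at least this long. The length of a string generated by $G$ is the time of first reaching $A_0$ in a chain with $N+1$ states. That data string therefore has probability at most $(N+1)\lambda^9/T$, and it costs at least $(1-o(1))\lambda$.

It remains to bound $C(G)$. Put $b=4N^2$. The words $y_Q$ are distinct and have periods at most $2N$, so their prefixes of length $b$ are distinct. Say that a nonterminal $A$ of $G$ *follows* $Q$ if the prefix of $y_Q$ of length $b$ is likely from $A$. Each $A$ follows at most one $Q$.

Let $\Gamma$ be busy. Cut the word written during its long stay into blocks of length $b+N$, discarding any remainder. The conditional probabilities of these blocks in $G$ have product at least $2^{-S}$. So one of them is at least $1-\eta$, where $\eta=O(\lambda^{21}/T)$. By (1), some nonterminal $B_0$ of $G$ writes that block with probability at least $1-\eta$. The block is a prefix of $y_{Q_0}$ for some $Q_0$ on $\Gamma$, so $B_0$ follows $Q_0$. Let $Q_1,Q_2,\dots$ be the successors of $Q_0$ on $\Gamma$.

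Since $G$ is best, some derivation from $B_0$ terminates. A shortest one has at most $N$ steps and passes through distinct nonterminals $B_0,B_1,\dots$. Let $i$ be least such that the step from $B_i$ either disagrees with letter $i+1$ of $y_{Q_0}$ or leads to a nonterminal which does not follow $Q_{i+1}$. Such an $i<N$ exists, because $y_{Q_0}$ contains no final letter.

A random derivation from $B_0$ takes these $i+1$ steps with probability at least $\prod_{h\le i}1/d(B_h)$. Having done so, it fails to write the block with probability at least $1/2$. Hence $\prod_{h\le i}d(B_h)\ge1/(2\eta)$, and (2) gives

$$\sum_{h\le i}d(B_h)\ge\mu\log\frac1{2\eta}\ge(1-o(1))\mu\lambda.$$

Each of $B_0,\dots,B_i$ follows a nonterminal of $\Gamma$. Different busy cycles therefore give disjoint sets of nonterminals of $G$, and (6) follows. ∎

We now restore the dominant string. This is the step which separates the three bounds. Put $\varepsilon=1-P(x\mid G)$. Then $0<\varepsilon<1/2$, and the $n$ copies of $x$ cost at least $n\varepsilon$, so

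$$\varepsilon\le S/n.\tag{7}$$

LEMMA 6. *If there is a dominant string, then*

$$\begin{aligned}
S_{\rm det}(D)&\le S_{\rm det}(D')+2\sqrt\kappa\,\min\bigl(m\sqrt n,\sqrt{mT}\bigr)+O(ST^{1/4}),\\
S_1(D)&\le S_1(D')+2\sqrt{\kappa n}+O(ST^{1/4}),\\
S_2(D)&\le S_1(D')+O\bigl((nm)^{1/3}\bigr)+O(ST^{1/4}).
\end{aligned}$$

*Proof.* Let $G'$ be an unambiguous grammar which generates the strings of $D'$. Attach a *stem* of new nonterminals $X_0,\dots,X_{\ell-1}$, with start symbol $X_0$ and main productions $X_t\to x_{t+1}X_{t+1}$, where $X_\ell=A_0$. Suppose a string of $D'$ first differs from $x$ by having the letter $a$ at position $t+1$. Add $X_t\to aB$, where $B$ is the state which its derivation in $G'$ reaches after $t+1$ steps.

The string $x$ has only the derivation along the stem. Any other string must leave the stem at its first difference from $x$, and two derivations of it would give two derivations in $G'$. So the new grammar is unambiguous. It is deterministic if $G'$ is.

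Keep the probabilities of $G'$, and apply Lemma 3 to the stem. There are $m$ exceptions on the stem. Its counts satisfy $v_t\le n+m$, $\sum v_t\le T$ and $\sum f_t\le m$. The added cost is thus at most

$$\ell+2\sqrt\kappa\,\min\bigl(m\sqrt{n+m},\sqrt{mT}\bigr)+m\log8T.$$

With $\sqrt{n+m}\le\sqrt n+\sqrt m$ and (5), this proves the first inequality.

For the other two, omit the last main production of the stem, and apply Lemma 3 to the stem for the data $D'$ alone. This yields an unambiguous grammar which does not generate $x$ and costs at most $S_1(D')+O(ST^{1/4})$ on $D'$. Each stem nonterminal has at most $m$ productions. Add a path $Y_t\to x_{t+1}Y_{t+1}$ for $1\le t<\ell$, with $Y_\ell=A_0$. Add $X_0\to x_1Y_1$ as the main production of $X_0$. If $X_0$ had $f$ productions before, reweighting it by Lemma 3 gives

$$S_1(D)\le S_1(D')+2\sqrt{\kappa nf}+O(ST^{1/4}).$$

There are two cases.

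1. *Some string of $D'$ does not begin with $x_1$.* Then the start symbol of $G$ has a production which writes another letter, so $\varepsilon\ge1/S$. By (7), $n\le S^2$. Thus $\sqrt{nf}\le\min(S^{3/2},\sqrt{ST})\le ST^{1/4}$, and both inequalities follow.

2. *Every string of $D'$ begins with $x_1$.* Then $f=1$, which proves the second inequality. Also $\ell\ge2$. Add the production $X_1\to x_2Y_2$. This gives $x$ a second derivation and creates no other. Give weight $c=\lceil(nm)^{1/3}\rceil$ to this production and to $X_0\to x_1Y_1$. Give weight 1 to the other productions of $X_0$ and $X_1$. If $X_1$ has $f'\le m$ other productions, the probability of $x$ is
$$1-\frac{f'}{(c+1)(c+f')}\ \ge\ \frac1{1+m/c^2}.$$
The copies of $x$ cost at most $\kappa nm/c^2=O(c)$. The two indices total $O(c+m)$, and the first two steps of the strings of $D'$ cost $O(m\lambda)$. This proves the third inequality. ∎

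The last lemma shows that a small value of $\varepsilon$ forces $G$ to contain two parallel sequences of nonterminals, as in Example 1.

LEMMA 7. *Suppose there is a dominant string, and put $\Lambda=\log(1/(2\varepsilon))$. There are positive integers $d_1,\dots,d_s$, with $1\le s\le\ell$, such that*

$$\sum_h\log d_h\ge\Lambda\qquad\text{and}\qquad S\ge\sum_h(d_h+1)+m\Lambda.$$

*Proof.* For $0\le t<\ell$ put $z_t=x_{t+1}\cdots x_\ell$. Say that a nonterminal of $G$ has *level* $t$ if $z_t$ is likely from it. No nonterminal has two levels. By (1), each level $t$ contains a nonterminal $H_t$ with $P_{H_t}(z_t)\ge1-\varepsilon$.

Let $B_0=A_1,B_1,\dots$ be the nonterminals of a derivation of some string of $D'$. Let $i$ be least such that the step from $B_i$ either writes a letter other than $x_{i+1}$ or leads to a nonterminal not of level $i+1$. Since the string differs from $x$, such an $i<\ell$ exists. Each $B_h$ with $h\le i$ has level $h$.

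Let $g\le i$ be greatest with $P_{B_g}(z_g)\ge1-\varepsilon$; the index 0 has this property. A derivation from $B_g$ which takes the steps just described fails to write $z_g$ with conditional probability at least $1/2$. Hence

$$\varepsilon\ge\frac12\prod_{h=g}^i\frac1{d(B_h)}.$$

Take $d(B_g),\dots,d(B_i)$ as $d_1,\dots,d_s$. This proves the first inequality.

By their levels and the choice of $g$, the nonterminals $B_g,\dots,B_i,H_{g+1},\dots,H_i$ are distinct. So $C(G)\ge\sum(d_h+1)-1$. Each of the $m\ge1$ strings of $D'$ has probability at most $\varepsilon$ and costs at least $\Lambda+1$. Adding these costs proves the second inequality. ∎

We can now show that the examples of Section 3 are asymptotically extremal.

THEOREM 5. *As $T\to\infty$,*

$$R_{\rm det}(T)\sim K_0\frac{\sqrt{T\log\log T}}{(\log T)^{3/2}},\qquad R_1(T)\sim K_1\frac{\sqrt T}{(\log T)^{3/2}},$$

*and for every $k\ge2$,*

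$$R_k(T)\sim R_{\rm pol}(T)\sim K_2\frac{T^{1/3}}{\log T}.$$

*Proof.* Theorems 1 and 2 give the lower bounds. Since $R_{\rm pol}\le R_k\le R_2$, it remains to bound $S_{\rm det}(D)$, $S_1(D)$ and $S_2(D)$. By Lemmas 4 and 5,

$$S_{\rm det}(D')/S=O(T^{1/3}\lambda^2),\qquad S_1(D')/S\le(K_2+o(1))T^{1/3}/\lambda.$$

This settles the case with no dominant string. Otherwise we need only bound the middle terms in Lemma 6, divided by $S$.

If $n\le T/\lambda^4$ or $S\ge\lambda^4$, then $m\le S$ shows that the first two quotients are $O(\sqrt T/\lambda^2)$ and the third is $O(T^{1/3}/\lambda^{4/3})$. These are negligible. So assume $n>T/\lambda^4$ and $S<\lambda^4$. By (7), $\Lambda\ge(1-o(1))\lambda$. We use Lemma 7 and the inequality $n\ell\le T$.

1. *Deterministic grammars.* Fix $0<\delta<1$. If $\ell\ge(1-\delta)\lambda/\log\lambda$, then $S\ge m\Lambda$ gives
$$\frac{2\sqrt\kappa\,m\sqrt n}{S}\le\frac{K_0\sqrt{T/\ell}}{\Lambda}\le\frac{K_0+o(1)}{\sqrt{1-\delta}}\cdot\frac{\sqrt{T\log\lambda}}{\lambda^{3/2}}.$$
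Otherwise $u=\Lambda/s$ is at least $(1+\delta)\log\lambda$ for large $T$. By the inequality of arithmetic and geometric means, $\sum d_h\ge s2^u=\Lambda2^u/u\ge\lambda^2$ for large $T$. Hence $S\ge\lambda^2+m\Lambda\ge2\lambda\sqrt{m\Lambda}$. Then $\sqrt{mT}/S=O(\sqrt T/\lambda^{3/2})$, which is negligible. Finally let $\delta\to0$.

2. *Unambiguous grammars.* Put $U=\sum\log d_h\ge\Lambda$. By (2) and convexity,
$$\sum_h(d_h+1)+U\ge\nu\sum_h(\log d_h)^{3/2}\ge\nu\,U^{3/2}/\sqrt s.$$
Multiplying by $\Lambda/U\le1$, we obtain
$$S\ge\sum_h(d_h+1)+\Lambda\ge\nu\Lambda\sqrt{U/s}\ge\nu\Lambda^{3/2}/\sqrt\ell.$$
Thus $2\sqrt{\kappa n}/S\le K_1\sqrt{n\ell}/\Lambda^{3/2}\le(K_1+o(1))\sqrt T/\lambda^{3/2}$.

3. *Two derivations.* Each $d_h$ is at most $S<\lambda^4$, so $\ell\ge s\ge\Lambda/(4\log\lambda)\to\infty$. Therefore
$$(nm)^{1/3}/S\le(T/\ell)^{1/3}/\Lambda=o(T^{1/3}/\lambda).\qquad∎$$

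The exponent $1/2$ for unambiguous grammars is due entirely to repeated strings.

COROLLARY 1. *If the maximum defining $R_1(T)$ is restricted to data sets in which all multiplicities are 1, it is asymptotic to $K_2T^{1/3}/\log T$.*

*Proof.* Example 2 is such a data set, which gives the lower bound. For the upper bound use Lemmas 4 and 5, and Lemma 6 with $n=1$. ∎

The complexity $C(G)$ in effect charges for denominators in unary. We finish by showing that the powers of $T$ depend on this.

THEOREM 6. *Suppose that, in place of $C(G)$, each production of each nonterminal $A$ is charged $\log 2d(A)$. Then for $\|D\|\le T$, the least cost of a deterministic grammar is $O(\log^3T)$ times the least cost of any grammar.*

*Proof.* Let $G$ and $S$ be a best grammar and its cost under the new measure. Define $x$, $D'$ and $Z$ as before. We still have $\ell\le N\le S$, $m\le S$ and $S=O(T\log T)$. Take the scheme of Theorem 4, and attach the stem of Lemma 6 if there is a dominant string. The result is deterministic, has $O(Z)$ nonterminals, and makes $O(Z)$ exceptions on $D$. So only $O(Z)$ productions are used, and we delete the rest.

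Give main productions weight $T$ and the others weight 1, cancelling common factors. Each production is charged $O(\lambda)$, and each exception costs $O(\lambda)$. At a nonterminal with $f$ nonmain productions, the main steps cost at most $T\log(1+f/T)\le\kappa f$ in all. The total is $O(Z\lambda)=O(S\lambda^3)$. ∎

## 5. CONCLUSIONS

Under the cost of Van der Mude and Walker, ambiguity can be worth far more than their example suggests. An inference procedure confined to one of the classes of Theorem 5 cannot guarantee a better ratio than the one stated there, however much time it is given. An exhaustive search of the class attains that ratio. Our constructions start from a best grammar, so they do not provide a fast inference procedure.

Two questions remain. With binary charges we have proved only an upper bound, and we do not know whether the ratio is then unbounded. We also do not know whether the factor $\log^2N$ in Theorem 4 can be reduced while keeping $O(N)$ nonterminals. Such a reduction would improve Theorem 6 directly.

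## REFERENCES

BLUMER, A., BLUMER, J., HAUSSLER, D., EHRENFEUCHT, A., CHEN, M. T., AND SEIFERAS, J. (1985), The smallest automaton recognizing the subwords of a text, *Theoret. Comput. Sci.* **40**, 31.

CARRASCO, R. C., AND ONCINA, J. (1994), Learning stochastic regular grammars by means of a state merging method, *in* "Grammatical Inference and Applications," pp. 139–152, Springer, Berlin.

HORNING, J. (1969), "A Study of Grammatical Inference," Report CS 139, Stanford Univ.

HROMKOVIČ, J., AND SCHNITGER, G. (2009), Ambiguity and communication, arXiv:0902.2140.

KNUTH, D. E., AND YAO, A. C. (1976), The complexity of nonuniform random number generation, *in* "Algorithms and Complexity" (J. F. Traub, Ed.), pp. 357–428, Academic Press, New York.

LEUNG, H. (1998), Separating exponentially ambiguous finite automata from polynomially ambiguous finite automata, *SIAM J. Comput.* **27**, 1073.

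LITTLESTONE, N. (1988), Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, *Machine Learning* **2**, 285.

NORRIS, J., PERES, Y., AND ZHAI, A. (2014), Surprise probabilities in Markov chains, arXiv:1408.0822.

SHARAN, V., KAKADE, S., LIANG, P., AND VALIANT, G. (2018), Prediction with a short memory, *in* "Proc. 50th ACM Symposium on Theory of Computing"; arXiv:1612.02526.

SLEATOR, D. D., AND TARJAN, R. E. (1983), A data structure for dynamic trees, *J. Comput. System Sci.* **26**, 362.

VAN DER MUDE, A., AND WALKER, A. (1978), On the inference of stochastic regular grammars, *Inform. Contr.* **38**, 310.

WEBER, A., AND SEIDL, H. (1991), On the degree of ambiguity of finite automata, *Theoret. Comput. Sci.* **88**, 325.

ZHOU, H., CHEN, H.-L., AND BRUCK, J. (2012), Synthesis of stochastic flow networks, arXiv:1209.0724.
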